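# NEAR-PARAMETRIC TENSOR-TRAIN COMPLETION OF BAND-LIMITED IMAGES UNDER RANDOM ZOOM AND ROTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensor-train (TT) inpainting first reshapes an image with $D$ pixels into a high-order tensor. Guarantees for efficient TT completion generally require about $\sqrt D$ samples, however few parameters the train has. We remove this requirement for every bounded, band-limited scene that is oversampled at a random zoom and rotation. At any fixed confidence level, an estimator running in near-linear time matches the best trade-off between TT approximation error and number of TT parameters per sample, up to logarithmic factors. Energy outside the image frame counts as approximation error. No rank, incoherence or conditioning assumption is made. The proof determines the TT-ranks in this model: up to logarithmic factors and a constant change of accuracy, each is the number of rows and columns needed to cover a spectrogram of the scene. The nuclear norm of each unfolding is determined up to a constant factor.

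***Index Terms***— tensor completion, TT decomposition, Schatten norm, spectrogram, oracle inequality

## 1. INTRODUCTION

Low-rank tensor models are widely used to restore images from partial and noisy observations. A successful approach reshapes the image into a tensor with many small modes and then seeks a completion of low TT-rank [1, 2]. Its appeal is that a tensor with $D$ entries and TT-ranks at most $r$ then has only $O(r^2\log D)$ parameters.

The theory of efficient estimators does not reflect this saving. Wang et al. [3] introduced the latent Schatten TT norm and proved an error bound that decays as $N^{-1/2}$ in the sample size $N$. For small modes it requires $N\gtrsim\sqrt D$. They left open a bound in terms of the TT-rank. Riemannian optimization has rank-based guarantees, but these also need about $\sqrt D$ samples [4]. For unrestricted low-rank tensors, there is evidence that this threshold is a computational barrier [5].

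A reshaped image has additional structure. It comes from a scene, and the scale and orientation of the pixel grid relative to that scene are largely accidental. We therefore let the scene be any band-limited function, sampled at twice the Nyquist rate or more, and randomize only the zoom and the rotation. We obtain three results in this model.

First, we characterize the approximate TT-ranks up to logarithmic factors, and the nuclear norms of the unfoldings up to constants (Theorem 1). Second, for bounded scenes we construct an estimator whose mean squared error is at most

$$\min_{\text{tensor trains}}\Big\{\text{squared approximation error}+\frac{\text{number of parameters}}{N}\Big\},$$

up to logarithmic factors, at fixed amplitude, noise level and confidence (Theorem 2). The approximation error includes the energy outside the frame. Third, the estimator takes $O(N+D\log^2D)$ operations (Theorem 3).

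## 2. PRELIMINARIES AND RELATED WORK

**Notations.** The spatial dimension $n\ge1$ is fixed, with $n=2$ for images. Constants $C,c>0$ depend only on $n$ and may change between occurrences. Let $d=2^n$, $K\ge2$ and $D=d^K$. We use $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$, and $\|g\|$ is the $L^2$ norm. The Frobenius, spectral and nuclear norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For a matrix, $\tau_r$ is its Frobenius distance to the matrices of rank at most $r$. For a sequence, $\tau_r$ is its $l_2$ distance to the $r$-sparse sequences.

**Reshaping and TT decomposition.** Pixels are the points of $\Gamma=2^{-K}\mathbb Z^n$. The *frame* $[-\frac12,\frac12)^n$ contains $D$ of them. For $1\le k\le K$, a level-$k$ *cell* is a cube $Q=2^{-k}(a+[0,1)^n)$ with $a\in\mathbb Z^n$. Its volume is $|Q|$.

An array on the frame is reshaped into a tensor $\mathcal X\in\mathbb R^{d\times\cdots\times d}$ of order $K$. The $k$-th index of a pixel selects its level-$k$ cell among the $d$ children of the preceding cell. This is ket augmentation, or quantization [2, 6, 7]. The unfolding $\mathbf X_{<k>}$ has one row for each level-$k$ cell, listing the pixels of that cell. The number of TT parameters is

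$$\operatorname{dof}(\mathcal X)=\sum_{k=1}^K d\,r_{k-1}r_k,\qquad r_k=\max\{1,\operatorname{rank}\mathbf X_{<k>}\},\quad r_0=r_K=1 .$$

Tensors are extended by zero outside the frame. For any array $\mathcal L$ on $\Gamma$, put $\|\mathcal L\|^2=D^{-1}\sum_x|\mathcal L(x)|^2$, with the corresponding inner product. Let $\mathbf U_k(\mathcal L)$ be $D^{-1/2}$ times the matrix whose rows list the values of $\mathcal L$ on the level-$k$ cells. Thus $\|\mathbf U_k(\mathcal L)\|_{\rm F}=\|\mathcal L\|$.

**Schatten TT norms.** The Schatten TT norm [8] averages $\|\mathbf X_{<k>}\|_*$ over $k<K$. Its latent version [3] minimizes $\sum_k\gamma_k\|\mathbf X^{(k)}_{<k>}\|_*$ over decompositions $\mathcal X=\sum_k\mathcal X^{(k)}$.

**Spectrogram.** Let $\phi(y)=e^{-\pi|y|^2}$ and $\phi_\xi(y)=\phi(y)e^{2\pi i\xi\cdot y}$. Define

$$Hg(x,\xi)=2^{n/4}(g*\phi_\xi)(x)=2^{n/4}\int g(x+y)\phi(y)e^{-2\pi i\xi\cdot y}dy .$$

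Plancherel's theorem gives

$$\int|Hg(x,\xi)|^2d\xi=2^{n/2}(|g|^2*\phi^2)(x), \tag{1}$$

so $H$ is an isometry into $L^2(\mathbb R^{2n})$. The reproducing kernel of its range has modulus $e^{-\pi|z-z'|^2/2}$ [9]. By Cauchy–Schwarz,

$$|Hg(z)|^2\le 2^n\int|Hg(z')|^2e^{-\pi|z-z'|^2/2}dz'. \tag{2}$$

**Related work.** The closest results are upper bounds on quantized TT-ranks. They cover exponential sums and polynomials [7], Besov functions [10], band-limited and multiresolution functions [11], and images with decaying Fourier coefficients [12]. Ali and Nouy [10] showed that TT approximability alone implies no Besov smoothness. Theorem 1 gives a converse in terms of space–frequency concentration. Sample sizes near the parameter count are known for local convergence from a good initial point [13], and for norms with no known efficient algorithm [14].

Several classical ideas enter our argument. Equating a generic rank with a covering number goes back to Frobenius and Kőnig. The nuclear norm formula has the form of the noncommutative Khintchine inequality [15]. Lemma 4 uses an elementary lattice average in the style of Siegel's mean value theorem. Cobham's theorem [16] is the prototype for the principle that digit structure rarely survives a change of grid. The model is a form of smoothed analysis [17]. The estimator combines best-basis search [18] with hard thresholding [19]; what is new is that it competes with all tensor trains.

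## 3. THE PROPOSED MODEL

### 3.1. Scenes, poses and lines

**Definition 1 (Scene and pose).** *A scene is a real function $f\in L^2(\mathbb R^n)$ with $\hat f$ supported in $\{|\xi|\le2^K/8\}$. A pose is a matrix $\theta=tO$ with $t\in[1,2]$ and $O$ orthogonal. In a random pose, $t$ is uniform and $O$ is independent and Haar distributed. The sampled scene is $\mathcal L_\theta(x)=f(\theta x)$, $x\in\Gamma$.*

The sampling theorem gives $\|\mathcal L_\theta\|=t^{-n/2}\|f\|$. It also shows that $\mathcal L_\theta$ depends continuously on $\theta$, so the events used below are measurable. The approximate TT-ranks are

$$r_k(\theta,\epsilon)=\min\{r\ge0:\tau_r(\mathbf U_k(\mathcal L_\theta))\le\epsilon\}.$$

The level-$k$ spectrogram is $S_k=Hf_k$, where $f_k=2^{-nk/2}f(2^{-k}\,\cdot)$. A *unit cube* is a set $a+[0,1)^n$ with $a\in\mathbb Z^n$. A *line* is a row $I\times\mathbb R^n$ or a column $\mathbb R^n\times I$, where $I$ is a unit cube.

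**Definition 2 (Covering number and latent line norm).** *For a set $\mathcal C$ of lines, let $e(\mathcal C)$ be the $L^2$ norm of $S_k$ outside their union. Define*

$$\kappa_k(\epsilon)=\min\{|\mathcal C|:e(\mathcal C)\le\epsilon\},\qquad \nu_k=\inf_{S_k=\sum_\beta F_\beta}\ \sum_\beta\|F_\beta\|,$$

*where $\beta$ runs over the lines and $F_\beta$ is supported on $\beta$.*

Neither quantity depends on the pose. Whenever an accuracy $\epsilon>0$ is given, we write $\ell=\log(3+\|f\|/\epsilon)$.

### 3.2. Problem formulation

**The observation model.** Let $\mathcal L^*$ be the restriction of $\mathcal L_\theta$ to the frame. For $N\ge4$, we observe

$$y_i=\mathcal L^*(x_i)+\sigma\zeta_i,\qquad i=1,\dots,N,$$

under the following assumptions.

**A.1** *Bounded scene in random pose.* We have $|f|\le\alpha$, and $\theta$ is a random pose.

**A.2** *Uniform design.* The $x_i$ are i.i.d. uniform pixels of the frame, independent of $\theta$.

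**A.3** *Sub-exponential noise.* The $\zeta_i$ are independent of one another, of the design and of $\theta$. They satisfy $\mathbb E\zeta_i=0$ and $\mathbb Ee^{|\zeta_i|}\le2$.

The numbers $\alpha>0$ and $\sigma\ge0$ are known, and $b=\alpha+\sigma$. The pose need not be known.

**Local Fourier coefficients.** Fix a real even function $\psi$ such that

$$0\le\hat\psi\le1,\quad \hat\psi=1\text{ on }[-\tfrac14,\tfrac14]^n,\quad \operatorname{supp}\hat\psi\subset[-\tfrac38,\tfrac38]^n,\quad |\psi(x)|\le Ce^{-\sqrt{|x|}}.$$

For $n=1$, obtain $\hat\psi$ by convolving the indicator of $[-\frac5{16},\frac5{16}]$ with the uniform densities on $[-cj^{-3/2},cj^{-3/2}]$, $j\ge1$. For general $n$, take a product.

Let $Q$ be a level-$k$ cell with centre $x_Q$, and put $M=2^{K-k}$. For $m\in\{-M,\dots,M-1\}^n$, define

$$g_{Q,m}(x)=2^{n(k-1)/2}\,\hat\psi(y)\,e^{2\pi im\cdot y},\qquad y=2^{k-1}(x-x_Q).$$

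Without the factor $\hat\psi(y)$, these functions form an orthonormal basis on the pixels of the concentric half-open cube of twice the side. That factor equals one on $Q$, and each pixel lies in $d$ doubled cells. Hence the matrix $\mathbf W_k(\mathcal L)=[\langle\mathcal L,g_{Q,m}\rangle]_{Q,m}$ satisfies

$$\|\mathbf W_k(\mathcal L)\|_{\rm F}^2\le d\|\mathcal L\|^2,\qquad \mathbf U_k(\mathcal L)=\mathbf W_k(\mathcal L)\mathbf E_k,\quad \|\mathbf E_k\|_{\rm op}\le1. \tag{3}$$

Here $\mathbf E_k$ inverts the discrete Fourier transform and restricts the result to the cell.

**The proposed estimator.** Given $\delta\in(0,\frac12)$, put $u=\log(8dKD/\delta)$ and $\lambda=C_0b\sqrt{u/N}$, with $C_0\ge1$ a sufficiently large constant. Split the observations into two halves of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. For every cell $Q$ in the frame, compute

$$\hat c_{Q,m}=\frac1{N_1}\sum_{i\le N_1}y_i\,\overline{g_{Q,m}(x_i)} .$$

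On $Q$, let $\hat{\mathcal L}_Q$ be the real part of $\sum_m\hat c_{Q,m}\mathbf 1_{|\hat c_{Q,m}|>2\lambda}\,g_{Q,m}$, clipped to $[-\alpha,\alpha]$. For a partition $\mathcal Q$ of the frame into cells, let $\hat{\mathcal L}_{\mathcal Q}$ equal $\hat{\mathcal L}_Q$ on each $Q\in\mathcal Q$. The estimator is $\hat{\mathcal L}=\hat{\mathcal L}_{\hat{\mathcal Q}}$, where

$$\hat{\mathcal Q}\in\operatorname*{argmin}_{\mathcal Q}\ \frac1{N_2}\sum_{i>N_1}\big(y_i-\hat{\mathcal L}_{\mathcal Q}(x_i)\big)^2+\lambda^2|\mathcal Q| . \tag{4}$$

## 4. STATISTICAL PERFORMANCE

### 4.1. Ranks and nuclear norms at a random pose

We begin with five lemmas. Lemma 1 passes from the spectrogram to the unfolding, and Lemmas 2–5 go in the opposite direction.

Fix $1\le k<K$. In the proofs of this subsection we rescale space by $2^k$ and write $f,S,\mathcal L$ for $f_k,S_k$ and the samples of $f_k\circ\theta$. Cells become unit cubes, the pixel lattice becomes $M^{-1}\mathbb Z^n$, and each pixel has weight $M^{-n}$. Norms and the matrices $\mathbf U_k,\mathbf W_k$ are unchanged.

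For an array $g$, put $\Psi g(x)=\sum_{x'}g(x')\psi(M(x-x'))$. Since $f\circ\theta$ has spectrum in $\{|\xi|\le M/4\}$,

$$f\circ\theta=\Psi\mathcal L,\qquad \langle\mathcal L,g\rangle=\langle f\circ\theta,\Psi g\rangle . \tag{5}$$

**Lemma 1.** *For every pose and every $\epsilon>0$, deleting at most $C\ell^{2n}\kappa_k(\epsilon)$ rows and columns of $\mathbf W_k(\mathcal L_\theta)$ leaves Frobenius norm at most $C\epsilon$. Moreover, $\|\mathbf W_k(\mathcal L_\theta)\|_*\le C\nu_k$.*

*Proof.* Let $Q=a+[0,1)^n$ and $\chi=\Psi g_{Q,m}$. The decay of $\psi$ gives $|\chi(x)|\le Ce^{-c\sqrt{|x-a|}}$. Poisson summation gives

$$|\hat\chi(\xi)|\le2^{n/2}\hat\psi(\xi/M)\sum_{j\in\mathbb Z^n}|\psi(2\xi+2Mj-m)|\le Ce^{-c\sqrt{|\xi-m/2|}}.$$

For the last step, on the support we have $|\xi-m/2|_\infty\le7M/8$. Thus $|\xi-m/2+Mj|_\infty\ge M|j|_\infty/8$ when $j\ne0$.

Put $\chi'=t^{-n}\chi\circ\theta^{-1}$. By (5), the $(Q,m)$ entry of $\mathbf W_k$ is $\langle S,H\chi'\rangle$. Up to a constant, $|H\chi'(x,\xi)|$ is bounded both by $(|\chi'|*\phi)(x)$ and by $(|\hat\chi'|*\phi)(\xi)$. Taking the geometric mean shows that $\mathbf W_k=TS$, where the kernel of $T$ is bounded by

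$$C\exp\Big(-c\sqrt{|x-\theta a|}-c\sqrt{|\xi-\theta^{-\top}m/2|}\Big).$$

Schur's test gives $\|T\|_{\rm op}\le C$. It also gives the following locality property. If $F$ is supported in $I\times\mathbb R^n$, the rows of $TF$ with $\operatorname{dist}(\theta a,I)\ge R$ have total Frobenius norm at most $Ce^{-c\sqrt R}\|F\|$. The analogous statement holds for columns.

Take an optimal cover. Split $S$ into its part on the rows, its remaining part on the columns, and a remainder of norm at most $\epsilon$. Apply locality to the first two parts with $R=C\ell^2$. Each line accounts for at most $CR^n$ rows or columns of $\mathbf W_k$, which proves the first claim.

If $F$ is supported on one line, locality bounds the sum of the row norms, or of the column norms, of $TF$ by $C\|F\|$. Thus $\|TF\|_*\le C\|F\|$. Summing over a decomposition of $S$ proves the second claim. ∎

For a kernel $G(x,\xi)$ and $z\in[0,1)^n$, let $G_{\theta,z}$ be the matrix with rows $G(\theta(a+z),\cdot)\in L^2(\mathbb R^n)$, $a\in\mathbb Z^n$. Let $s_i$ be the singular values of $\mathbf U_k(\mathcal L_\theta)$, and define the sequence

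$$\mathbf s_\theta=(\omega_ls_i)_{l\in\mathbb Z^n,\,i\ge1},\qquad \omega_l=e^{-\sqrt{|l|}/4}.$$

**Lemma 2.** *For all $\theta,z,r$, we have $\tau_r(S_{\theta,z})\le C\tau_r(\mathbf s_\theta)$.*

*Proof.* Apply the inverse Fourier transform in $\xi$ and substitute $y=\theta(y'-z)$. By (5), up to a constant factor, row $a$ becomes

$$y'\mapsto\phi(\theta(y'-z))\,\Psi[\mathcal L(a+\cdot)](y').$$

Split $\mathcal L(a+\cdot)$ into its restrictions to the cells $l+[0,1)^n$. This gives $S_{\theta,z}=\sum_l\mathbf P_l\mathbf U_k\mathbf B_l$, where $\mathbf P_l$ shifts the rows. For a pixel $x'$ in cell $l$,

$$\phi(\theta(y'-z))\,|\psi(M(y'-x'))|\le C\omega_l^2\,e^{-\sqrt{M|y'-x'|}/2}.$$

Schur's test therefore gives $\|\mathbf B_l\|_{\rm op}\le C\omega_l^2$.

Insert the singular value decomposition of $\mathbf U_k$ and retain the $r$ pairs $(l,i)$ with largest $\omega_ls_i$. The retained sum has rank at most $r$. By Cauchy–Schwarz, the remainder has norm at most

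$$C\sum_l\omega_l^2\Big(\sum_{i:\,(l,i)\text{ dropped}}s_i^2\Big)^{1/2}\le C\tau_r(\mathbf s_\theta).\qquad∎$$

The next lemma shows that deleting a few lines makes a spectrogram flat. It must hold for weighted spectrograms, because it will be applied repeatedly.

**Lemma 3.** *Let $p,q:\mathbb R^n\to(0,1]$ have 1-Lipschitz logarithms, and let $F(x,\xi)=p(x)S(x,\xi)q(\xi)$. For every integer $w\ge1$ there are unions $I,J$ of $w$ unit cubes each, such that the integral kernel $G=F\mathbf 1_{I^c\times J^c}$ satisfies*

$$\sup_x\|G(x,\cdot)\|^2\le C\|F\|^2/w,\qquad \|G\|_{\rm op}^2\le C\|F\|^2/w .$$

*Proof.* Define

$$A(x)=\iint e^{-|x-x'|}|F(x',\xi')|^2dx'd\xi',\qquad B(\xi)=\iint e^{-|\xi-\xi'|}|F(x',\xi')|^2dx'd\xi'.$$

Each has integral at most $C\|F\|^2$ and varies by a bounded factor on a unit cube. Let $I$ and $J$ consist of the $w$ cubes with the largest suprema of $A$ and $B$, respectively. Outside them, $A$ and $B$ are at most $C\|F\|^2/w$. It therefore suffices to prove

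$$\|F(x,\cdot)\|^2\le CA(x),\qquad \Big\|\int F(\cdot,\xi)v(\xi)d\xi\Big\|^2\le C\int B|v|^2 . \tag{6}$$

For the first inequality, multiply (2) by $p(x)^2q(\xi)^2$. Move the weights inside the integral at cost $e^{2|x-x'|+2|\xi-\xi'|}$, and integrate over $\xi$.

For the second, we may assume that $v$ has compact support. Put $g=\int S(\cdot,\xi')q(\xi')v(\xi')d\xi'$, so that the left side is $\|pg\|^2$. With $\bar\xi=(\xi+\xi')/2$, taking Fourier transforms verifies

$$\phi_{\xi'}*\phi_\xi=e^{-\pi|\xi-\xi'|^2/2}\,\phi_{\bar\xi}*\phi_{\bar\xi}.$$

Consequently,

$$g*\phi_\xi=\int q(\xi')v(\xi')e^{-\pi|\xi-\xi'|^2/2}\,S(\cdot,\bar\xi)*\phi_{\bar\xi}\,d\xi'.$$

Young's inequality gives $\|p(h*\phi_{\bar\xi})\|\le C\|ph\|$ for every $h$. Also $q(\xi')\le e^{|\xi-\xi'|/2}q(\bar\xi)$. Hence

$$\|p(g*\phi_\xi)\|\le C\int|v(\xi')|\,e^{-|\xi-\xi'|}\,\|F(\cdot,\bar\xi)\|\,d\xi'.$$

Finally use (1), the bound $p^2*\phi^2\ge cp^2$, and Cauchy–Schwarz:

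$$\|pg\|^2\le C\int\|p(g*\phi_\xi)\|^2d\xi\le C\iint|v(\xi')|^2e^{-|\xi-\xi'|}\|F(\cdot,\bar\xi)\|^2d\xi\,d\xi'.$$

Changing variables from $\xi$ to $\bar\xi$ proves (6). ∎

The distribution of the pose is used only in the following lemma.

**Lemma 4.** *Let $G\in L^2(\mathbb R^{2n})$ satisfy $\sup_x\|G(x,\cdot)\|^2\le\mu$ and $\|G\|_{\rm op}^2\le\mu$. Suppose that $\tau_r(G_{\theta,z})\le\eta$ for all $z$ and all $\theta$ in a set $\Theta$ of probability at least $\delta$. Then*

$$\|G\|\le C\eta+C\sqrt{r\mu/\delta}.$$

*Proof.* Integration over $z\in[0,1)^n$ gives $\int\|G_{\theta,z}\|_{\rm F}^2dz=t^{-n}\|G\|^2$ and

$$V(\theta):=\int\|G_{\theta,z}G_{\theta,z}^*\|_{\rm F}^2dz=t^{-n}\sum_{m\in\mathbb Z^n}\int|\langle G(x,\cdot),G(x+\theta m,\cdot)\rangle|^2dx .$$

The term $m=0$ is at most $\mu\|G\|^2$. For $m\ne0$, the vector $\theta m$ has density at most $C|m|^{-n}\mathbf 1_{|m|\le|h|\le2|m|}$ at $h$. At most $C|h|^n$ of these densities are nonzero at $h$, so their sum is at most $C$. It follows that

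$$\mathbb EV\le\mu\|G\|^2+C\|GG^*\|_{\rm F}^2\le C\mu\|G\|^2 .$$

Thus some $\theta\in\Theta$ has $V(\theta)\le C\mu\|G\|^2/\delta$.

Every matrix satisfies $\|\mathbf M\|_{\rm F}^2\le\tau_r(\mathbf M)^2+\sqrt r\,\|\mathbf M\mathbf M^*\|_{\rm F}$. Apply this to $G_{\theta,z}$ and integrate over $z$:

$$2^{-n}\|G\|^2\le\eta^2+C\sqrt{r\mu/\delta}\,\|G\| .$$

Solving this quadratic inequality proves the lemma. ∎

We now remove a constant fraction of the remaining energy at each step. The lines already found are damped by multiplication. This cannot increase rank, so the rank does not compound from one step to the next.

**Lemma 5.** *Let $r_1,r_2,\dots$ be positive integers. Suppose that, for each $i$, the bound $\tau_{r_i}(\mathbf s_\theta)\le\eta_i$ holds with probability at least $\delta$. Then there are sets of lines $\emptyset=\mathcal C_0\subset\mathcal C_1\subset\cdots$ with*

$$|\mathcal C_j|\le\frac C\delta\sum_{i=1}^jr_i(j-i+1)^n,\qquad e(\mathcal C_j)\le4^{-j}\|f\|+C\sum_{i=1}^j4^{i-j}\eta_i .$$

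*Proof.* Start with $p_0=q_0=1$ and write $F_j=p_jSq_j$. At step $j$, apply Lemma 3 to $F_{j-1}$ with $w=\lceil C_1r_j/\delta\rceil$, obtaining $I_j,J_j$ and $G$.

The matrix $G_{\theta,z}$ is $S_{\theta,z}$ multiplied on both sides by contractions. Lemma 2 therefore gives $\tau_{r_j}(G_{\theta,z})\le C\eta_j$ for all $z$, with probability at least $\delta$. For large enough $C_1$, Lemma 4 yields

$$\|G\|\le C\eta_j+\|F_{j-1}\|/8 .$$

Define

$$\log p_j(x)=\min\Big\{0,\ \min_{i\le j}\big[\operatorname{dist}(x,I_i)-3(j-i+1)\big]\Big\},$$

and define $q_j$ in the same way from the $J_i$. The logarithms are 1-Lipschitz. We have $p_j\le p_{j-1}$ everywhere and $p_j=e^{-3}p_{j-1}$ on $I_j$, and likewise for $q_j$. Hence

$$\|F_j\|\le\|G\|+e^{-3}\|F_{j-1}\|\le C\eta_j+\|F_{j-1}\|/4 .$$

Let $\mathcal C_j$ consist of the rows whose cubes meet $\{p_j<1\}$ and the columns whose cubes meet $\{q_j<1\}$. Outside these lines $F_j=S$, so $e(\mathcal C_j)\le\|F_j\|$. Each cube chosen at step $i$ contributes at most $C(j-i+1)^n$ lines. ∎

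**Theorem 1.** *Let $f$ be a scene, $1\le k<K$, $\epsilon>0$ and $0<\delta\le1$. For every pose,*

$$r_k(\theta,C\epsilon)\le C\ell^{2n}\kappa_k(\epsilon),\qquad \|\mathbf U_k(\mathcal L_\theta)\|_*\le C\nu_k . \tag{7}$$

*Conversely, for a random pose, an integer $r\ge1$ and $\rho>0$,*

$$\mathbb P\{r_k(\theta,\epsilon)\le r\}\ge\delta\ \Longrightarrow\ \kappa_k(C\epsilon)\le C\ell^{3n+1}r/\delta, \tag{8}$$

$$\mathbb P\{\|\mathbf U_k(\mathcal L_\theta)\|_*\le\rho\}\ge\delta\ \Longrightarrow\ \nu_k\le C\rho/\sqrt\delta . \tag{9}$$

*Proof.* Lemma 1 and (3) give (7), because a matrix supported on $j$ rows and columns in total has rank at most $j$.

On the event in (8), retain the entries of $\mathbf s_\theta$ with $i\le r$ and $|l|\le C\ell^2$. This shows $\tau_{r'}(\mathbf s_\theta)\le C\epsilon$ for an integer $r'\le C\ell^{2n}r$. Apply Lemma 5 with all $r_i=r'$ and $j=\lceil\ell\rceil$.

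Let $\Theta$ be the event in (9). On it, $\|\mathbf s_\theta\|_1\le C\rho$ and $\|f\|\le C\rho$. A sequence $\mathbf s$ with decreasing rearrangement $s^*$ satisfies $\tau_{2^i}(\mathbf s)\le\sum_{j\ge i}2^{j/2}s^*_{2^j}$. Therefore

$$\sum_{i\ge1}2^{i/2}\tau_{2^i}(\mathbf s)\le C\|\mathbf s\|_1 .$$

Take $r_i=2^i$ and $\eta_i=2\,\mathbb E[\tau_{2^i}(\mathbf s_\theta)\mid\Theta]$. By Markov's inequality, Lemma 5 applies with $\delta/2$. It gives

$$|\mathcal C_j|\le C2^j/\delta,\qquad \sum_{j\ge0}2^{j/2}e(\mathcal C_j)\le C\rho .$$

Assign each point first covered by $\mathcal C_{j+1}$ to one line of $\mathcal C_{j+1}$ containing it. Since $e(\mathcal C_j)\to0$, this decomposes $S$. By Cauchy–Schwarz,

$$\nu_k\le\sum_{j\ge0}|\mathcal C_{j+1}|^{1/2}e(\mathcal C_j)\le C\rho/\sqrt\delta .\qquad∎$$

At a typical pose, an unfolding thus has low rank only when the scene is close to the sum of two parts. One occupies few spatial cells, and the other occupies few frequency bands.

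Theorem 1 also evaluates the latent Schatten TT norm for even $K$ and the weights $\gamma_k=\max\{d^k,d^{K-k}\}^{1/2}$, which match the order of the spectral norms of white noise. Moving the cut by one mode multiplies a nuclear norm by at most $\sqrt d$, as one checks on rank-one matrices. The middle unfolding alone is therefore an optimal decomposition. Computed with the matrices $\mathbf U_k$, the latent norm of $\mathcal L_\theta$ lies between $c\sqrt\delta\,D^{1/4}\nu_{K/2}$ and $CD^{1/4}\nu_{K/2}$ with probability at least $1-\delta$.

Some poses must be excluded. For $n=1$, in the rescaled units, take $f(x)=\psi(x/T)\sum_{j=1}^T\cos2\pi jx$ with $T\le M/16$. At $\theta=1$ the unfolding has relative distance $O(1/T)$ from rank one. Yet each line contains only an $O(1/T)$ fraction of the energy.

### 4.2. The estimation error

We return to the original units. The next lemma combines all levels, and turns TT parameters into local Fourier coefficients at nearly linear cost.

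**Lemma 6.** *Suppose that, with probability at least $\delta$, some tensor $\mathcal X$ satisfies $\|\mathcal L_\theta-\mathcal X\|\le\epsilon$ and $\operatorname{dof}(\mathcal X)\le P$. Then for every pose there are a partition $\mathcal Q$ of the frame into cells and nonempty frequency sets $J_Q$ such that*

$$\sum_{Q\in\mathcal Q}|J_Q|\le C\delta^{-2}\ell^{10n+2}P,\qquad \sum_{Q\in\mathcal Q}\sum_{m\notin J_Q}|\langle\mathcal L_\theta,g_{Q,m}\rangle|^2\le CK\epsilon^2 .$$

*Proof.* Put $\varrho_k=\max\{1,r_k(\theta,\epsilon)\}$ for $0<k<K$, and $\varrho_0=\varrho_K=1$. The event $\Theta=\{\sum_k\varrho_{k-1}\varrho_k\le P\}$ has probability at least $\delta$.

Let $\bar r_k$ be the least integer with $\mathbb P(\varrho_k\le\bar r_k\mid\Theta)\ge\frac13$. Given $\Theta$, the inequalities $\varrho_{k-1}\ge\bar r_{k-1}$ and $\varrho_k\ge\bar r_k$ hold together with probability at least $\frac13$. Taking conditional expectations gives

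$$\sum_k\bar r_{k-1}\bar r_k\le3P .$$

Now fix any pose. By (8) and Lemma 1, for $0<k<K$ there are sets $I_k$ of cells and $J_k$ of frequencies, outside which $\mathbf W_k(\mathcal L_\theta)$ has Frobenius norm at most $C\epsilon$. Both sets have size at most $C\ell^{5n+1}\bar r_k/\delta$, and we may take $J_k$ nonempty. Let $I_0$ consist of the frame. Let $I_K=\emptyset$, and let $J_K$ contain all $d$ frequencies of level $K$.

Start from the frame, and subdivide a level-$k$ cell whenever it belongs to $I_k$. The resulting partition has at most $d|I_{k-1}|$ cells of level $k$, none of them in $I_k$. Give each of them the set $J_k$. The total size is at most $d\sum_k|I_{k-1}||J_k|$, and each level contributes at most $C\epsilon^2$ to the omitted energy. ∎

**Lemma 7.** *Fix the pose, and assume $|f|\le\alpha$, A.2 and A.3. With probability at least $1-\delta$, for all partitions $\mathcal Q$ and all nonempty sets $J_Q$,*

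$$\|\hat{\mathcal L}-\mathcal L^*\|^2\le C\sum_{Q\in\mathcal Q}\Big(\lambda^2|J_Q|+\sum_{m\notin J_Q}|\langle\mathcal L^*,g_{Q,m}\rangle|^2\Big).$$

*Proof.* We use Bernstein's inequality [20, Theorem 2.10] in the following form. Suppose $N'$ independent real variables satisfy $\mathbb E|Z_i|^j\le j!\,vh^{j-2}$ for all $j\ge2$. Then, with probability at least $1-2e^{-u'}$, their average is within $C(\sqrt{vu'/N'}+hu'/N')$ of its mean.

*Local estimates.* Put $c_{Q,m}=\langle\mathcal L^*,g_{Q,m}\rangle=\mathbb E\hat c_{Q,m}$. Since $\|g_{Q,m}\|\le1$ and $|g_{Q,m}|\le|Q|^{-1/2}$, the inequality applies to real and imaginary parts with $v=Cb^2$ and $h=Cb|Q|^{-1/2}$. There are $dKD$ coefficients. With probability at least $1-\delta/2$, we therefore have $|\hat c_{Q,m}-c_{Q,m}|\le\lambda$ whenever $|Q|\ge u/N$.

For these cells, each thresholded coefficient has error at most $3\min\{|c_{Q,m}|,\lambda\}$. Taking real parts and clipping do not increase the error. For smaller cells, the squared error is at most $4\alpha^2|Q|\le4\lambda^2$. By (3), in both cases,

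$$\|(\hat{\mathcal L}_Q-\mathcal L^*)\mathbf 1_Q\|^2\le9\lambda^2|J_Q|+9\sum_{m\notin J_Q}|c_{Q,m}|^2 . \tag{10}$$

*Selection.* Condition on the first half of the data, and put $\Delta_{\mathcal Q}=\hat{\mathcal L}_{\mathcal Q}-\mathcal L^*$. Let $Z_{\mathcal Q}$ be the average of $\Delta_{\mathcal Q}(x_i)^2-2\sigma\zeta_i\Delta_{\mathcal Q}(x_i)$ over $i>N_1$. Apply Bernstein's inequality with $v=Cb^2\|\Delta_{\mathcal Q}\|^2$, $h=Cb^2$ and $u'=u|\mathcal Q|$. For large $C_0$, it gives

$$\big|Z_{\mathcal Q}-\|\Delta_{\mathcal Q}\|^2\big|\le\tfrac12\|\Delta_{\mathcal Q}\|^2+\lambda^2|\mathcal Q| .$$

There are at most $(2D)^j$ partitions with $j$ cells. The bound thus holds for all partitions with probability at least $1-\delta/2$. By (4),

$$\tfrac12\|\Delta_{\hat{\mathcal Q}}\|^2\le Z_{\hat{\mathcal Q}}+\lambda^2|\hat{\mathcal Q}|\le Z_{\mathcal Q}+\lambda^2|\mathcal Q|\le\tfrac32\|\Delta_{\mathcal Q}\|^2+2\lambda^2|\mathcal Q| .$$

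Combining this with (10) proves the lemma. ∎

These lemmas yield the main result.

**Theorem 2.** *Assume A.1–A.3, let $0<\delta<\frac12$, and put*

$$\Lambda=\frac{(\alpha+\sigma)^2\log(D/\delta)\,(\log N)^{10n+2}}{\delta^2N}.$$

*With probability at least $1-2\delta$ over the pose, the design and the noise,*

$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le C\min_{\mathcal X}\Big\{K\frac{\|\mathcal L^*-\mathcal X\|_{\rm F}^2}{D}+\Lambda\operatorname{dof}(\mathcal X)\Big\}+CK\|\mathcal L_\theta-\mathcal L^*\|^2 . \tag{11}$$

*The minimum is over all tensors of order $K$ with modes of size $d$. The last term measures the energy outside the frame.*

*Proof.* Since tensors vanish outside the frame, the right side of (11) is $C\mathcal R(\theta)$, where

$$\mathcal R(\theta)=\min_{\mathcal X}\{K\|\mathcal L_\theta-\mathcal X\|^2+\Lambda\operatorname{dof}(\mathcal X)\}.$$

Let $R_0$ be a $\delta$-quantile of $\mathcal R$, so that $\mathbb P(\mathcal R\le R_0)\ge\delta$ and $\mathbb P(\mathcal R<R_0)\le\delta$. Lemma 6 applies with $\epsilon^2=R_0/K$ and $P=R_0/\Lambda$.

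Since $\operatorname{dof}\ge K$, we have $\epsilon^2\ge\Lambda\ge\alpha^2/N$. Any pose with $\mathcal R\le R_0$ shows that $\|f\|\le2^{n/2}(\alpha+\epsilon)$. Hence $\ell\le C\log N$.

For the realized pose, insert the partition from Lemma 6 into Lemma 7. By (3), replacing $\mathcal L_\theta$ by $\mathcal L^*$ in the coefficients costs at most $C\|\mathcal L_\theta-\mathcal L^*\|^2$ per level. With conditional probability at least $1-\delta$,

$$\|\hat{\mathcal L}-\mathcal L^*\|^2\le C\lambda^2\delta^{-2}\ell^{10n+2}P+CK\epsilon^2+CK\|\mathcal L_\theta-\mathcal L^*\|^2\le CR_0+C\mathcal R(\theta).$$

Finally, $R_0\le\mathcal R(\theta)$ with probability at least $1-\delta$. ∎

Fix $\delta$, and let $\tilde O$ hide powers of $\log(DN)$. On the event of Theorem 2, every train within $\epsilon$ of $\mathcal L_\theta$, with ranks $r_1,\dots,r_{K-1}$, gives

$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}=\tilde O\Big(\epsilon^2+(\alpha+\sigma)^2\frac{\sum_kr_{k-1}r_k}{N}\Big).$$

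This is a bound of the kind requested in [3], obtained with a different estimator in the random-pose model. It does not require $N\gtrsim\sqrt D$. It also does not conflict with the worst-case evidence in [5], since it permits an exceptional set of poses.

The theorem covers latent mixtures as well. Let $\mathcal X=\sum_k\mathcal X^{(k)}$ with $\operatorname{rank}\mathbf X^{(k)}_{<k>}\le\rho_k$. Its $j$-th unfolding has rank at most $\sum_k\rho_kd^{|j-k|}$, and also at most $\min\{d^j,d^{K-j}\}$. Multiplying these two bounds gives

$$\operatorname{dof}(\mathcal X)\le dK\Big(1+\sum_k\rho_k(d^k+d^{K-k})\Big).$$

Thus (11) adapts to the latent ranks without a choice of weights.

## 5. OPTIMIZATION ALGORITHM

The objective in (4) is a sum over cells, so one pass through the tree of cells minimizes it exactly.

---

**Algorithm 1:** Solver for Problem (4)

**Input:** $(x_i,y_i)_{i\le N}$, $\alpha$, $\sigma$, $\delta$.

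1. For each half of the data and each pixel, store the number of observations, their sum and their sum of squares.
2. For $k=K,\dots,1$ and each level-$k$ cell $Q$ in the frame:
   - Compute the $\hat c_{Q,m}$ by an FFT. Threshold, invert and clip to obtain $\hat{\mathcal L}_Q$.
   - Set $V_Q=\lambda^2+N_2^{-1}\sum_{i>N_1,\,x_i\in Q}(y_i-\hat{\mathcal L}_Q(x_i))^2$.
   - If $k<K$ and the values of the children of $Q$ have a smaller sum, replace $V_Q$ by that sum and mark $Q$ as split.
3. Starting at level 1, follow the splits to obtain $\hat{\mathcal Q}$.

**Output:** $\hat{\mathcal L}_{\hat{\mathcal Q}}$.

---

**Complexity analysis.** We count arithmetic operations, with the values of the fixed window tabulated in advance.

**Theorem 3.** *Algorithm 1 solves Problem (4) in $O(N+D\log^2D)$ operations.*

*Proof.* A partition of $Q$ is either $\{Q\}$ or a union of partitions of its children. By induction, the final $V_Q$ is the least cost of a partition of $Q$. Step 1 takes $O(N+D)$ operations. Level $k$ uses $O(d^k)$ transforms of size $d^{K-k+1}$, which cost $O(D\log D)$ in total. There are $K=O(\log D)$ levels. ∎

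## 6. CONCLUSION

For an oversampled band-limited scene in random pose, spectrograms determine the approximate TT-ranks up to logarithmic factors and the unfolding nuclear norms up to constants. For bounded scenes essentially contained in the frame, this gives completion at a near-parametric TT rate in near-linear time.

The guarantees are theoretical: the logarithmic exponents are large, and the dependence on the failure probability is polynomial. They concern the cell-by-cell ordering of modes, and for $n\ge2$ the proof uses rotation as well as zoom. Removing the out-of-frame term in (11), and so covering arbitrary crops, remains open.

## References

[1] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, no. 5, 2011.

[2] J. A. Bengua, H. N. Phien, H. D. Tuan, and M. N. Do, "Efficient tensor completion for color image and video recovery: Low-rank tensor train," *IEEE TIP*, vol. 26, no. 5, 2017.

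[3] A. Wang, X. Song, X. Wu, Z. Lai, and Z. Jin, "Latent Schatten TT norm for tensor completion," in *ICASSP*, 2019.

[4] J.-F. Cai, J. Li, and D. Xia, "Provable tensor-train format tensor completion by Riemannian optimization," arXiv:2108.12163.

[5] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *COLT*, 2016.

[6] J. I. Latorre, "Image compression and entanglement," arXiv:quant-ph/0510031.

[7] B. N. Khoromskij, "$O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling," *Constr. Approx.*, vol. 34, 2011.

[8] M. Imaizumi, T. Maehara, and K. Hayashi, "On tensor train rank minimization: Statistical efficiency and scalable algorithm," in *NIPS*, 2017.

[9] K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.

[10] M. Ali and A. Nouy, "Approximation with tensor networks. Part II: Approximation rates for smoothness classes," arXiv:2007.00128.

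[11] M. Lindsey, "Multiscale interpolative construction of quantized tensor trains," arXiv:2311.12554.

[12] B. Jobst, K. Shen, C. A. Riofrío, E. Shishenina, and F. Pollmann, "Efficient MPS representations and quantum circuits from the Fourier modes of classical image data," arXiv:2311.07666.

[13] S. Budzinskiy and N. Zamarashkin, "Tensor train completion: Local recovery guarantees via Riemannian optimization," *Numer. Linear Algebra Appl.*, vol. 30, 2023.

[14] N. Ghadermarzy, Y. Plan, and Ö. Yılmaz, "Near-optimal sample complexity for convex tensor completion," *Inf. Inference*, vol. 8, 2019.

[15] F. Lust-Piquard and G. Pisier, "Non commutative Khintchine and Paley inequalities," *Ark. Mat.*, vol. 29, 1991.

[16] A. Cobham, "On the base-dependence of sets of numbers recognizable by finite automata," *Math. Systems Theory*, vol. 3, 1969.

[17] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

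[18] R. R. Coifman and M. V. Wickerhauser, "Entropy-based algorithms for best basis selection," *IEEE TIT*, vol. 38, 1992.

[19] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
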